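\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\HH}{\mathbb{H}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\xs}{\mathbf{x}^\diamond}
\newcommand{\xh}{\hat{\mathbf{x}}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bX}{\mathbf{X}}
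\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\He}{\mathrm{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle\mathbf{a}_i,#1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Rea}{Re}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Huber Phase Retrieval of Weak Sparse Signals under Gaussian Sampling: Lower Bound, Exact Rate and Optimal Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The Huber loss with $\ell_{1/2}$ regularization was recently proposed for sparse phase retrieval (PR), together with the question of whether it attains the optimal sparse rate. We show that for weak signals its global minimizers miss this rate by a polynomial factor, however they are tuned.
We consider $s$-sparse real or complex signals in dimension $p$, with $n$ Gaussian sampling vectors, Gaussian noise of level $\sigma$ and a Huber parameter in $[\sigma,\infty]$. We assume $s\ge2$ and $m\gtrsim s\log^4(ep/m)$, where $m=\min\{n,p\}$.
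For every $\ell_q$ penalty with $0<q\le1$ and every signal norm, we determine the worst-case error of the best-tuned global minimizer up to constants depending on $q$.
For $q=1/2$ and $p\ge n^2$, its maximum over the signal norm has order $\sqrt\sigma(s\log p/n)^{3/14}$, whereas the minimax exponent is $1/4$. For $p\le n$ the order is $\sqrt\sigma(s^{6/7}p^{1/7}/n)^{1/4}$, which grows polynomially with the dimension.
These rates follow from necessary conditions and sufficient conditions that we prove for general separable concave penalties. In particular, a suitably capped $\ell_{1/2}$ penalty recovers the exponent $1/4$.
\end{abstract}

\section{Introduction}

Phase retrieval (PR) arises whenever a detector records intensities but not phases. A signal $\xs\in\HH^p$, with $\HH=\mathbb{R}$ or $\mathbb{C}$, is observed through
\begin{equation}\label{model}
b_i=|\ip{\xs}|^2+\eps_i,\quad 1\le i\le n.
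\end{equation}
Throughout, the $\ba_i$ are independent standard Gaussian vectors in $\HH^p$, and the $\eps_i\sim N(0,\sigma^2)$ are independent of each other and of the $\ba_i$. The signal lies in the set $\Sigma(s,\rho)$ of vectors with at most $s$ nonzero entries and Euclidean norm $\rho>0$. Errors are measured by $\dist(\bx,\xs)=\min_{\omega\in\HH,|\omega|=1}\|\omega\bx-\xs\|$. We call the signal weak when the signal-to-noise ratio $\rho^2/\sigma$ is small.

\subsection{Literature Survey}

The minimax error on $\Sigma(s,\rho)$ has order
\begin{equation}\label{minimax}
R_*(\rho)=\min\Big\{\rho,\ \frac{\sigma}{\rho}\sqrt{\frac{s\log(ep/s)}{n}}\Big\}.
\end{equation}
Building on \cite{EM}, Lecu\'e and Mendelson \cite{LM} showed that least squares (LS) over sparse vectors is minimax up to a logarithmic factor. Rates of this type also hold, under various sample size conditions, for thresholded Wirtinger flow \cite{CLM} and for a lifted atomic norm program \cite{MRD}. More recently, \cite{HLN} obtained optimal rates for Huber estimators under heavy-tailed noise, with an extension to sparse signals, and \cite{LRZ} analyzed stationary points of unpenalized Lipschitz losses.

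A common way to promote sparsity is to add a coordinatewise penalty and solve
\begin{equation}\label{prob}
\min_{\bx\in\HH^p}~F(\bx):=f(\bx)+P(\bx),\qquad f(\bx)=\frac1n\sum_{i=1}^nh_\alpha(|\ip{\bx}|^2-b_i),\quad P(\bx)=\sum_{j=1}^p\phi(|x_j|).
\end{equation}
Here $h_\alpha(u)=u^2/2$ for $|u|\le\alpha$ and $h_\alpha(u)=\alpha|u|-\alpha^2/2$ otherwise, so that $\alpha=\infty$ gives LS. Fan, Yan, Xiu and Liu \cite{FYXL} proposed \eqref{prob} with $\phi(t)=\lambda t^{1/2}$. They studied its global minimizer for real signals when $p\log n/n\to0$, and asked for the rate $\sqrt{s\log(p/s)/n}$ when $p>n$, in both the real and complex cases. Other results on concave penalties with quadratic measurements \cite{FKWX,FYZW} produce a good local minimizer when the nonzero entries are bounded away from zero. For amplitude data, \cite{HX} bounds the error of $\ell_1$ methods in terms of the noise vector.

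Linear regression gives no reason to expect a loss from such penalties. On well-conditioned designs, global $\ell_q$-penalized estimators attain the rate $\sigma\sqrt{s\log p/n}$ at every signal strength \cite{ZZ}, and the polynomial lower bounds of \cite{ZWJ,PM} use specially built ill-conditioned designs. In PR, the lower bound of \cite{LV} concerns a semidefinite relaxation. We know of no earlier result that separates the global minimizers of \eqref{prob} from the minimax rate.

\subsection{Our Contributions}

We address three questions. (i) What must a penalty satisfy if \eqref{prob} is to recover a weak signal? (ii) How accurate is the $\ell_q$ penalty $\phi(t)=\lambda t^q$ under the best tuning? (iii) Which penalties attain \eqref{minimax}? Put
\[
m=\min\{n,p\},\qquad L=\log(ep/m),\qquad \Delta=\sqrt{m/n}.
\]
All our results assume that
\begin{equation}\label{assume}
s\ge2,\qquad m\ge C_0\,sL^4,\qquad \sigma\le\alpha\le\infty,
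\end{equation}
with a sufficiently large constant $C_0$. For $p\le n$, the second condition only says that $p\ge C_0s$. Our answers hold in both the real and complex cases.

\begin{enumerate}
\item \textit{(Lower Bound)} We give an explicit weak signal and two inequalities that any concave penalty must satisfy if a global minimizer with at most $2n$ nonzero entries is accurate for it, see Theorem \ref{thm-lower}. The sparsity restriction is automatic for $\ell_q$. A single event covers all $\phi$ and $\alpha$, so the result applies to cross-validation and even to tuning by an oracle that knows $\xs$.

\item \textit{(Exact Rate)} For $0<q\le1$, the worst-case error on $\Sigma(s,\rho)$ of the best-tuned global $\ell_q$ minimizer has order
\begin{equation}\label{rate}
R_q(\rho)=\min\Big\{\rho,\ \frac{\sigma}{\rho}\sqrt{\frac{s\log(ep/s)}{n}}+\frac{\sigma}{\rho}\sqrt{\frac{sL}{n}}\Big(\frac{\sigma\Delta}{\rho^2}\Big)^{\frac{q}{4-2q}}\Big\},
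\end{equation}
with no logarithmic gap, see Theorem \ref{thm-rate}. Thus, in our model, the rate requested in \cite{FYXL} holds for fixed $\rho$ and $\sigma$. For weak signals and $p\ge n^2$, the $\ell_{1/2}$ estimator loses a factor $(\sigma/\rho^2)^{1/6}$ until its error reaches the trivial order $\rho$.

\item \textit{(Optimal Penalties)} Suitable bounded penalties, such as $\ell_0$ and capped $\ell_{1/2}$, attain \eqref{minimax} whenever $R_*(\rho)<\rho$. For $p\ge n^2$ and weak signals with $R_*(\rho)\ll\rho$, we characterize up to constants the concave penalties whose $2n$-sparse global minimizers are minimax. They must stay at one height, up to constant factors, on an explicit long interval, see Theorem \ref{thm-plateau}.
\end{enumerate}

The following heuristic, with $\sigma=1$ and logarithms ignored, explains the exponents. Near the origin the measurements are quadratic in $\bx$. A $k$-sparse vector therefore needs norm about $(k/n)^{1/4}$ to fit the noise, and it then lowers the loss by about $k/n$. Its $\ell_{1/2}$ penalty is at most about $\lambda k^{7/8}n^{-1/8}$, which grows more slowly than $k$. So $\lambda$ has to be tuned against vectors with about $m$ nonzero entries, and this value is too large for a signal with $s$ of them. In linear regression both quantities are linear in $k$, and no conflict arises.

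\subsection{Outline}

Section \ref{sec-pre} collects estimates for the penalty and the loss. Section \ref{sec-lower} proves the lower bound and Section \ref{sec-upper} the upper bound, both for general concave penalties. Section \ref{sec-rate} combines them, and Section \ref{sec-con} lists open problems. Two probabilistic lemmas are proved in the appendix.

\section{Preliminaries}\label{sec-pre}

\subsection{Notations}

Since $h_{\sigma\alpha}(\sigma u)=\sigma^2h_\alpha(u)$, replacing $\bx$, $b_i$, $\alpha$ and $\phi(t)$ by $\bx/\sqrt\sigma$, $b_i/\sigma$, $\alpha/\sigma$ and $\sigma^{-2}\phi(\sqrt\sigma t)$ reduces the problem to unit noise. \emph{From now on $\sigma=1$.}

We write $\ip{\bx}=\ba_i^\He\bx$, and $\bA$ is the matrix with rows $\ba_i^\He$. The vector $\bx_S$ agrees with $\bx$ on $S$ and vanishes elsewhere. The letters $c,C$ denote positive absolute constants that may change from line to line. Numbered constants are fixed, and a letter subscript indicates a dependence. The constant $C_0$ may depend on $q$ or $B$ in statements involving these parameters. The abbreviation w.h.p.\ means with probability at least $1-C/m$.

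For real $k\in[1,p]$, define
\[
\mu=\sqrt{\frac Ln},\qquad \mu_k=\sqrt{\frac{\log(ep/k)}{n}},\qquad \delta_k=\sqrt k\,\mu_k,\qquad \bar\delta_k=\min\{\delta_k,1\},\qquad r_k=\frac{\delta_k}{\rho+\bar\delta_k^{1/2}}.
\]
Then $\mu_k$ decreases in $k$, $\delta_k$ increases in $k$, and $\bar\delta_k\le\bar\delta_p=\Delta$. Let $y=kL/m$ and $\ell(y)=2+\max\{0,\log(1/y)\}$. From $\log(ep/k)=L+\log(L/y)$ and $L\ge1$, we get
\begin{equation}\label{ell}
\mu_k^2\le\mu^2\ell(y),\qquad \delta_k^2\le\Delta^2y\,\ell(y).
\end{equation}
In particular, $\delta_s$ is as small as we wish when $C_0$ is large. Using \eqref{ell} for $y<1$, and its first part with $\bar\delta_k\le\Delta$ for $y\ge1$, we also get
\begin{equation}\label{mono}
\bar\delta_k\,\mu_k^a\le C_a\,\Delta\,\mu^a\qquad\text{for all } a>0,\ k\in[1,p].
\end{equation}

\subsection{Concave Penalties}

Let $\Phi$ be the set of concave nondecreasing functions $\phi:[0,\infty)\to[0,\infty)$ with $\phi(0)=0$. A jump at zero is allowed, so $\Phi$ contains the $\ell_0$ penalty. Each $\phi\in\Phi$ is subadditive and satisfies
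\begin{equation}\label{concave}
\min\{1,\tau\}\,\phi(t)\le\phi(\tau t)\le\max\{1,\tau\}\,\phi(t)\qquad(\tau,t\ge0).
\end{equation}
Put $P_k(d)=k\phi(d/\sqrt k)$. For integer $k$, this is the penalty of a vector of norm $d$ with $k$ equal nonzero entries.

\begin{lemma}\label{lem-pen}
Let $\phi\in\Phi$ and let $\bw\in\HH^p$ have norm $d>0$.
\begin{enumerate}
\item If $k\ge k'>0$, then $P_k(d)\ge\sqrt{k/k'}\,P_{k'}(d)$.
\item If $\|\bw\|_0\le k$, then $P(\bw)\le P_k(d)$.
\item If $|S|\le s$ and $k=\|\bw\|_1^2/d^2\ge16s$, then $P(\bw_{S^c})\ge P_k(d)/8$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from \eqref{concave}. Part (ii) follows from Jensen's inequality, the Cauchy--Schwarz inequality and (i). For (iii), let $t=d/\sqrt k$, so that $\|\bw\|_1=kt$. The entries of modulus above $2t$ contribute at most $d^2/(2t)=kt/2$ to $\|\bw\|_1$. Those in $S$ contribute at most $\sqrt s\,d\le kt/4$. The remaining entries thus contribute at least $kt/4$, and each of them satisfies $\phi(|w_j|)\ge|w_j|\phi(t)/(2t)$.
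\end{proof}

The next fact is standard.

\begin{lemma}\label{lem-sparse}
Almost surely, for all $0<q\le1$, $\lambda>0$ and $\alpha$, every global minimizer of \eqref{prob} with $\phi(t)=\lambda t^q$ is $2n$-sparse. For general $\phi\in\Phi$, if a global minimizer exists, then a $2n$-sparse one exists.
\end{lemma}

\begin{proof}
Let $\xh$ be a global minimizer whose support $J$ has more than $2n$ elements. There are real numbers $\eta_j$, $j\in J$, not all zero, such that replacing $\hat x_j$ by $(1+\tau\eta_j)\hat x_j$ leaves $\bA\xh$ unchanged. On the interval where all $1+\tau\eta_j\ge0$, the penalty is concave in $\tau$ and minimal at the interior point $0$. Hence it is constant. Moving to an endpoint reduces the support, which proves the second claim. For $q<1$, constancy contradicts strict concavity.

For $q=1$, the vector $\xh$ minimizes $\|\bx\|_1$ subject to $\bA\bx=\bA\xh$. So there is a multiplier $\by\in\HH^n$ with $|(\bA^\He\by)_j|=1$ for all $j\in J$. Each of these equations involves its own column of $\bA$, and together they define a manifold of pairs $(\bA,\by)$ of real codimension $|J|>2n$. Its projection onto the variable $\bA$ is a null set.
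\end{proof}

\subsection{Huber Loss}

Put $u_i(\bx)=|\ip{\bx}|^2-|\ip{\xs}|^2$, and define the gain of $\bx$ over the true signal by
\[
G(\bx)=f(\xs)-f(\bx)=\frac1n\sum_{i=1}^n\big[h_\alpha(\eps_i)-h_\alpha(\eps_i-u_i(\bx))\big].
\]
As $h_\alpha'$ is $1$-Lipschitz,
\begin{equation}\label{smooth}
G(\bx)\ge\frac1n\sum_{i=1}^nh_\alpha'(\eps_i)u_i(\bx)-\frac1{2n}\sum_{i=1}^nu_i(\bx)^2.
\end{equation}
Note that $h_\alpha'(\eps_i)=\omega_i(\alpha)\eps_i$ with $\omega_i(\alpha)=\min\{1,\alpha/|\eps_i|\}$. The following lemma makes our estimates uniform in $\alpha$.

\begin{lemma}\label{lem-levy}
Suppose that, given $|\eps_1|,\dots,|\eps_n|$, the real random variables $V_1,\dots,V_n$ are independent and symmetric. Then, both conditionally and unconditionally,
\[
\PP\Big(\sup_\alpha\Big|\sum_i\omega_i(\alpha)V_i\Big|>t\Big)\le2\,\PP\Big(\Big|\sum_iV_i\Big|>t\Big).
\]
\end{lemma}

\begin{proof}
Order the indices by increasing $|\eps_i|$. For every $\alpha$, the weights are then nonincreasing and lie in $[0,1]$. By Abel summation, the supremum is at most $\max_j|\sum_{i\le j}V_i|$. Now apply L\'evy's maximal inequality.
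\end{proof}

We call $\bx$ \emph{aligned} if $\|\bx-\xs\|=\dist(\bx,\xs)$. Since $f$ and $P$ do not depend on the global phase, it suffices to consider aligned vectors. For these we always write
\[
\bw=\bx-\xs,\qquad d=\|\bw\|,\qquad D=d(\rho+d).
\]

\begin{lemma}\label{lem-gain}
There is an absolute constant $c_0>0$ with the following property. Fix $\xs\in\Sigma(s,\rho)$. W.h.p., for all $\alpha\in[1,\infty]$, all $k\in[s,p]$ and all aligned $\bx$ with $\|\bw\|_1\le\sqrt k\,d$,
\begin{align}
G(\bx)&\le C\delta_kD+C(\delta_kd)^{3/2},\label{g1}\\
G(\bx)&\le C\delta_k^2-c\min\{D,D^2\}\qquad\text{if }\delta_k\le c_0,\label{g2}\\
G(\bx)&\le C\delta_k^2\min\{1,d/r_k\}.\label{g3}
\end{align}
\end{lemma}

The proof is given in Appendix \ref{app-gain}.

\section{Statistical Lower Bound}\label{sec-lower}

We first construct a vector that fits the noise at a low cost in penalty. It is obtained from one thresholded power step, which we analyze by the Gaussian conditioning technique familiar from message passing \cite{BM}.

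\begin{lemma}\label{lem-overfit}
There are absolute constants $c_2,c_3\in(0,1)$ with the following property. Fix $\xs\in\Sigma(s,\rho)$ with $\rho^2\le c_2\Delta$. W.h.p.\ there is $\bz\in\HH^p$ such that
\[
\|\bz\|_0\le m/L,\qquad\|\bz\|^2\le\Delta,\qquad G(\bz)\ge c_3\Delta^2\quad\text{for all }\alpha\in[1,\infty].
\]
\end{lemma}

\begin{proof}
\textit{Step 1)}. We define a direction. Write $\bA=[\bg,\mathbf B]$, where $\bg$ is the first column, and let $\by$ be the unit vector with entries $\sgn(\eps_i)g_i/\|\bg\|$. Then $\bzeta=\mathbf B^\He\by$ is standard Gaussian in $\HH^{p-1}$. Let $T$ index its $K=\lfloor m/(4L)\rfloor$ entries of largest modulus. Put
\[
\bv=\bzeta_T/\|\bzeta_T\|,\qquad\bz_0=(1,\bv^\top)^\top.
\]
Thus $\|\bz_0\|^2=2$ and $\|\bz_0\|_0\le K+1\le m/L$. We claim that w.h.p.
\begin{equation}\label{top}
cm\le\|\bzeta_T\|^2\le Cm.
\end{equation}
For a small absolute $c$ and all $L\ge1$, the Gaussian tail satisfies $\PP(|\zeta_1|^2\ge cL)\ge\frac34e^{1-L}=\frac{3m}{4p}$. The number of $j$ with $|\zeta_j|^2\ge cL$ is therefore binomial with mean at least $m/2$. By Chebyshev's inequality it is w.h.p.\ at least $m/4\ge K$, which gives the lower bound. The upper bound follows from the $\chi^2$ tail bound and a union bound over sets of size $K$, since $K\log(ep/K)\le n\delta_{m/L}^2\le2m$ by \eqref{ell}.

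\textit{Step 2)}. We describe $\bA\bz_0$. Given the noise and $\bg$, the matrix $(\mathbf I-\by\by^\He)\mathbf B$ is independent of $\bzeta$. Let $\gamma$ be an additional independent standard Gaussian scalar in $\HH$. Then
\[
\bg'=(\mathbf I-\by\by^\He)\mathbf B\bv+\gamma\by
\]
is standard Gaussian in $\HH^n$ and independent of the noise, $\bg$ and $\bzeta$. Since $\mathbf B\bv=\bg'+(\|\bzeta_T\|-\gamma)\by$, we have
\[
\ip{\bz_0}=g_i+g_i'+\beta\sgn(\eps_i)g_i,\qquad\beta=\frac{\|\bzeta_T\|-\gamma}{\|\bg\|}.
\]
By \eqref{top}, w.h.p.\ $\Rea\beta\ge c\Delta$ and $|\beta|\le C\Delta\le C$. Consequently $\frac1n\sum_i|\ip{\bz_0}|^4\le C$ w.h.p.

\textit{Step 3)}. We estimate the gain. Expanding the square gives
\[
h_\alpha'(\eps_i)|\ip{\bz_0}|^2=2(\Rea\beta)|h_\alpha'(\eps_i)||g_i|^2+\omega_i(\alpha)\Big[\eps_i|g_i+g_i'|^2+|\beta|^2\eps_i|g_i|^2+2\Rea\big(\beta|\eps_i|g_i\overline{g_i'}\big)\Big].
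\]
Since $|h_\alpha'(\eps_i)|\ge\min\{|\eps_i|,1\}$, the average of the first term is w.h.p.\ at least $c\Delta$ for all $\alpha\ge1$. Lemma \ref{lem-levy} applies to $\eps_i|g_i+g_i'|^2$, to $\eps_i|g_i|^2$, and to the real and imaginary parts of $|\eps_i|g_i\overline{g_i'}$. These variables have bounded variances, and $n\Delta^2=m$. By Chebyshev's inequality, their weighted averages are at most $\eta\Delta$ in modulus for all $\alpha$, with probability at least $1-C/(\eta^2m)$. Taking $\eta$ to be a small absolute constant, we obtain w.h.p.
\[
\frac1n\sum_ih_\alpha'(\eps_i)|\ip{\bz_0}|^2\ge c\Delta\qquad\text{for all }\alpha\ge1.
\]
In the same way, w.h.p.\ $\sup_\alpha|\frac1n\sum_ih_\alpha'(\eps_i)|\ip{\xs}|^2|\le\rho^2\Delta$ and $\frac1n\sum_i|\ip{\xs}|^4\le C\rho^4$. For $\bz=\sqrt{\kappa\Delta}\,\bz_0$, inequality \eqref{smooth} now yields
\[
G(\bz)\ge c\kappa\Delta^2-C\kappa^2\Delta^2-\rho^2\Delta-C\rho^4.
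\]
Choose first $\kappa\le1/2$ and then $c_2$ sufficiently small.
\end{proof}

The hard signal has one leading entry and a flat tail. For $0<r\le\rho$, let
\begin{equation}\label{signal}
\xs=(\rho_1,\underbrace{t,\dots,t}_{s-1},0,\dots,0)^\top\in\Sigma(s,\rho),\qquad t=\frac r{\sqrt s},\quad\rho_1=\sqrt{\rho^2-(s-1)t^2}\ge t.
\end{equation}

\begin{theorem}\label{thm-lower}(Necessary conditions)
There is an absolute constant $\epsilon_0\in(0,1/4]$ with the following property. Assume \eqref{assume},
\begin{equation}\label{range}
\rho^2\le c_2\Delta\qquad\text{and}\qquad\delta_s/\rho\le r\le\min\{\rho,\sqrt{\Delta/L}\},
\end{equation}
and let $\xs$ be given by \eqref{signal}. W.h.p.\ the following holds simultaneously for all $\phi\in\Phi$ and $\alpha\in[1,\infty]$. If \eqref{prob} has a $2n$-sparse global minimizer $\xh$ with $\dist(\xh,\xs)\le\epsilon_0r$, then
\begin{equation}\label{necessary}
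\phi\big(\mu/\sqrt\Delta\big)\ge c\mu^2\qquad\text{and}\qquad\phi\big(r/\sqrt s\big)\le C\rho^2r^2/s.
\end{equation}
\end{theorem}

\begin{proof}
We compare $\xh$ with the vector $\bz$ of Lemma \ref{lem-overfit} and with $\bx^\circ=(\rho_1,0,\dots,0)^\top$. The constants $c,C$ below do not depend on $\epsilon_0$.

\textit{Step 1)}. We fix the event. We have $|u_i(\bx^\circ)|\le|\ip{\bx^\circ-\xs}||\ip{\bx^\circ+\xs}|$, where the two vectors have norms at most $r$ and $2\rho$. Hence w.h.p.\ $\frac1n\sum_iu_i(\bx^\circ)^2\le C\rho^2r^2$. Given $\bA$, the sum $\sum_i\eps_iu_i(\bx^\circ)$ is centered Gaussian, and $e^{-n\delta_s^2}\le1/p$. Together with Lemma \ref{lem-levy}, this shows that w.h.p.\ $\sup_\alpha|\frac1n\sum_ih_\alpha'(\eps_i)u_i(\bx^\circ)|\le C\delta_s\rho r$. As $\delta_s\le\rho r$, inequality \eqref{smooth} gives
\begin{equation}\label{spike}
G(\bx^\circ)\ge-C\rho^2r^2\qquad\text{for all }\alpha.
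\end{equation}
We work on the intersection of this event with those of Lemmas \ref{lem-gain} and \ref{lem-overfit}. The rest of the argument is deterministic.

Take $\xh$ aligned, and put $S=\{1,\dots,s\}$ and $k=\max\{s,\|\bw\|_1^2/d^2\}$, with $k=s$ if $d=0$. Sparsity gives $k\le\min\{p,2n+s\}\le3m$, so $\delta_k^2\le3\delta_m^2=3\Delta^2L$. Since $d\le\epsilon_0r$, it follows from \eqref{range} and \eqref{g1} that
\begin{equation}\label{local}
\delta_kd\le2\epsilon_0\Delta^{3/2}\qquad\text{and}\qquad G(\xh)\le C\delta_k\rho d+C(\delta_kd)^{3/2}.
\end{equation}

\textit{Step 2)}. We show that the penalty cannot be small. By \eqref{local} and $\rho\le\sqrt\Delta\le1$, we have $G(\xh)\le C\epsilon_0\Delta^2$. For small $\epsilon_0$, the inequality $F(\xh)\le F(\bz)$ therefore implies
\[
\tfrac12c_3\Delta^2\le G(\bz)-G(\xh)\le P(\bz)\le P_{m/L}(\sqrt\Delta)=\frac mL\,\phi\big(\mu/\sqrt\Delta\big).
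\]
As $\Delta^2L/m=\mu^2$, this is the first inequality in \eqref{necessary}. Combined with \eqref{concave} and $\Delta\le1$, it yields
\begin{equation}\label{floor}
P_k(d)\ge c\sqrt\Delta\,\min\{k\mu^2,\sqrt k\,\mu d\}.
\end{equation}

\textit{Step 3)}. We compute what is saved by deleting the tail. For $j\in S$, inequality \eqref{concave} and $x_j^\diamond\ge t$ give
\[
\phi(|\hat x_j|)\ge\phi(x_j^\diamond)\big(1-|w_j|/x_j^\diamond\big)\ge\phi(x_j^\diamond)-|w_j|\phi(t)/t.
\]
Since $\|\bw_S\|_1\le\sqrt s\,d\le st/4$, summation gives $P(\xh_S)\ge P(\xs)-P_s(r)/4$. Moreover, $P(\xs)=P(\bx^\circ)+(s-1)\phi(t)\ge P(\bx^\circ)+P_s(r)/2$. Thus $F(\xh)\le F(\bx^\circ)$ and \eqref{spike} imply
\begin{equation}\label{compare}
\tfrac14P_s(r)+P(\bw_{S^c})\le C\rho^2r^2+G(\xh).
\end{equation}

\textit{Step 4)}. Write $P_s(r)=M\rho^2r^2$. It remains to prove that $M\le C$. If $k<16s$, then $\delta_k\le4\delta_s\le4\rho r$. Using $d\le r\le\rho\le1$ in \eqref{local}, we get $G(\xh)\le C\rho^2r^2$, and \eqref{compare} gives the claim.

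Now let $k\ge16s$. We show that the entries outside $S$ cost more than they gain. By Lemma \ref{lem-pen}(i) and \eqref{concave},
\begin{equation}\label{lin}
P_k(d)\ge\sqrt{k/s}\,\frac dr\,P_s(r)\ge M\sqrt{k/s}\,\delta_s\rho d\ge M\delta_k\rho d.
\end{equation}
If $\delta_k\le d$, then $(\delta_kd)^{3/2}\le\delta_kd^2\le\delta_k\rho d$. Otherwise $\delta_kd=\min\{k\mu_k^2,\sqrt k\,\mu_kd\}$. We also have $\delta_kd\le2\epsilon_0\bar\delta_k$, by \eqref{local} and $d\le\epsilon_0$. In this case, \eqref{mono} with $a=2$ and $a=4$, followed by \eqref{floor}, gives
\[
(\delta_kd)^{3/2}\le(2\epsilon_0\bar\delta_k)^{1/2}\min\{k\mu_k^2,\sqrt k\,\mu_kd\}\le C\sqrt{\epsilon_0\Delta}\,\min\{k\mu^2,\sqrt k\,\mu d\}\le C\sqrt{\epsilon_0}\,P_k(d).
\]
In both cases, \eqref{local} and \eqref{lin} show that $G(\xh)\le C(M^{-1}+\sqrt{\epsilon_0})P_k(d)$. Fix $\epsilon_0$ so that $C\sqrt{\epsilon_0}\le1/16$. If $M\le16C$, we are done. If not, Lemma \ref{lem-pen}(iii) gives $G(\xh)\le P_k(d)/8\le P(\bw_{S^c})$, and \eqref{compare} again bounds $M$ by an absolute constant.
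\end{proof}

\begin{remark}
Theorem \ref{thm-lower} does not conflict with the consistency result \cite[Theorem 3.2]{FYXL}. That result assumes unit vectors $\ba_i$ with $\frac1n\sum_i|\ip{\bu}\ip{\bv}|\ge\underline C_1\|\bu\|\|\bv\|$ and $\underline C_1>1/2$. Letting $\bu=\bv$ run through an orthonormal basis and summing gives $p\,\underline C_1\le1$. So that hypothesis, as stated, can hold only for $p=1$.
\end{remark}

\section{Statistical Guarantee}\label{sec-upper}

We now prove a converse. Condition \eqref{suff} below prevents overfitting at every sparsity level. It plays the role of the null consistency condition of \cite{ZZ}.

\begin{theorem}\label{thm-upper}(Sufficient conditions)
There are absolute constants $C_1\ge1$ and $c_1>0$ with the following property. Assume \eqref{assume} and fix $\xs\in\Sigma(s,\rho)$. W.h.p.\ the following hold for all $\phi\in\Phi$ and $\alpha\in[1,\infty]$.
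\begin{enumerate}
\item Suppose that
\begin{equation}\label{suff}
\phi\Big(\frac{\mu_k}{\rho+\bar\delta_k^{1/2}}\Big)\ge C_1\mu_k^2\qquad\text{for all }k\in[s,p],
\end{equation}
and that $r>0$ satisfies
\begin{equation}\label{radius}
\delta_s^2+P_s(r)\le r^2(\rho+r)^2\le c_1.
\end{equation}
Then every $\bx$ with $F(\bx)\le F(\xs)$ satisfies $\dist(\bx,\xs)\le Cr$.
\item If $\phi\not\equiv0$, then every $\bx$ with $f(\bx)\le f(\xs)$ and $P(\bx)\le P(\xs)$ satisfies $\dist(\bx,\xs)\le C\min\{\sqrt{\delta_s},\delta_s/\rho\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We work on the event of Lemma \ref{lem-gain}. Let $\bx\ne\xs$ be aligned, let $S$ be the support of $\xs$, and put $k=\|\bw\|_1^2/d^2$. By subadditivity and Lemma \ref{lem-pen}(ii),
\begin{equation}\label{decomp}
P(\bx)-P(\xs)\ge P(\bw_{S^c})-P_s(d).
\end{equation}

\textit{Step 1)}. We show that $k<256s$. Otherwise, \eqref{decomp} and Lemma \ref{lem-pen}(i),(iii) give
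\[
P(\bx)-P(\xs)\ge\tfrac18P_k(d)-\tfrac1{16}P_k(d)=\tfrac1{16}P_k(d)>0.
\]
This contradicts the hypothesis of (ii). In case (i), condition \eqref{suff} says that $P_k(r_k)\ge C_1\delta_k^2$. Hence $P_k(d)\ge C_1\delta_k^2\min\{1,d/r_k\}$ by \eqref{concave}. For large $C_1$, inequality \eqref{g3} gives $P_k(d)/16>G(\bx)$, which contradicts $F(\bx)\le F(\xs)$.

\textit{Step 2)}. For large $C_0$, we have $256s\le p$ and $\delta_{256s}\le16\delta_s\le c_0$. So \eqref{g2} applies with index $256s$. In case (ii), it gives $\min\{D,D^2\}\le C\delta_s^2<1$. Thus $d(\rho+d)\le C\delta_s$, as required.

In case (i), \eqref{g2} and \eqref{decomp} give $\min\{D,D^2\}\le C(\delta_s^2+P_s(d))$. Put $D_r=r(\rho+r)$, and suppose that $d=Mr$ with $M\ge1$. Then $D\ge MD_r$, while \eqref{concave} and \eqref{radius} give $\delta_s^2+P_s(d)\le MD_r^2\le DD_r$. Hence $\min\{1,D\}\le CD_r$, and the right side is below $1$ when $c_1$ is small. Therefore $MD_r\le D\le CD_r$.
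\end{proof}

\begin{remark}
By part (ii), minimizing $f$ subject to $\|\bx\|_q\le\|\xs\|_q$ attains the minimax rate whenever $\rho^2\ge\delta_s$. The loss in \eqref{rate} therefore comes from passing to the penalized form of this nonconvex problem.
\end{remark}

\begin{remark}\label{rem-local}
Remark 3 of \cite{FYXL} conjectures the sparse rate for some local minimizer. In our model this follows from the usual oracle construction, as in \cite{FKWX,FYZW}. For $q<1$, a minimizer of $F$ among vectors supported on $S$ is a local minimizer of $F$, because $f$ is locally Lipschitz and $t^q$ has infinite slope at zero. If $\lambda\|\xs\|_q^q\le\delta_s^2$, then \eqref{g2} bounds its error by $C\delta_s/\rho$. Our lower bounds are thus specific to global minimizers.
\end{remark}

\section{Exact Rate and Optimal Penalties}\label{sec-rate}

\subsection{Exact Rate}

We need the minimax lower bound, which is known in closely related forms \cite{LM,CLM}. Appendix \ref{app-fano} proves the version used here.

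\begin{lemma}\label{lem-fano}
Under \eqref{assume}, for every $\rho>0$ and every estimator $\xh$, there is $\xs\in\Sigma(s,\rho)$ such that $\PP(\dist(\xh,\xs)\ge cR_*(\rho))\ge1/2$.
\end{lemma}

\begin{theorem}\label{thm-rate}(Exact rate)
Let $\phi(t)=\lambda t^q$ with $0<q\le1$, assume \eqref{assume}, and let $\rho>0$.
\begin{enumerate}
\item There is $\lambda>0$, depending only on $n,p,s,q,\rho$, such that for every $\xs\in\Sigma(s,\rho)$, w.h.p.\ all global minimizers for all $\alpha\in[1,\infty]$ satisfy $\dist(\xh,\xs)\le C_qR_q(\rho)$.
\item There is a constant $B_q$ such that, if $R_q(\rho)\ge B_qR_*(\rho)$, then for a signal of the form \eqref{signal}, w.h.p.\ all global minimizers for all $\lambda>0$ and $\alpha\in[1,\infty]$ satisfy $\dist(\xh,\xs)\ge c_qR_q(\rho)$.
\item Let $\xh$ be an estimator that is a global minimizer for some data-dependent $\lambda>0$ and $\alpha\in[1,\infty]$. Then $\PP(\dist(\xh,\xs)\ge c_qR_q(\rho))\ge1/2$ for some $\xs\in\Sigma(s,\rho)$.
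\end{enumerate}
\end{theorem}

\begin{proof}
Put $\theta=q/(4-2q)\le1/2$ and
\[
Q=\frac{\sqrt s\,\mu}{\rho}\Big(\frac\Delta{\rho^2}\Big)^\theta,\qquad R=\frac{\delta_s}\rho+Q,\qquad\rho_q=\sqrt\Delta\Big(\frac{sL}m\Big)^{\frac{2-q}{8-2q}}.
\]
Then $R_q=\min\{\rho,R\}$, and direct computation gives
\begin{equation}\label{Q}
\rho^2\big(Q/\sqrt s\big)^{2-q}=\mu^{2-q}\Delta^{q/2},\qquad Q=\rho\,(\rho_q/\rho)^{2+2\theta}.
\end{equation}
Since $(2-q)/(8-2q)\ge1/6$ and $sL/m\le L^{-3}$, we also have
\begin{equation}\label{rhoq}
\min\{\rho,Q\}\le\rho_q\le\sqrt{\Delta/L}.
\end{equation}

(i) Suppose first that $R>\rho$. W.h.p.\ $\lambda\|\xh\|^q\le F(\mathbf0)\le\frac1{2n}\sum_ib_i^2\le C(1+\rho^4)$. A large $\lambda$ thus gives $\|\xh\|\le\rho$, and the error is at most $2\rho$.

Now let $R\le\rho$, and take $\lambda=B\rho^2(R/\sqrt s)^{2-q}$ with $B\ge1$. By \eqref{Q},
\[
\lambda\ge B\max\{\mu_s^{2-q}\rho^q,\ \mu^{2-q}\Delta^{q/2}\}.
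\]
Condition \eqref{suff} holds if $\lambda\ge C_1\mu_k^{2-q}(\rho^q+\bar\delta_k^{q/2})$ for all $k\in[s,p]$. By $\mu_k\le\mu_s$ and \eqref{mono} with $a=1/\theta$, this is true for a constant $B$ depending only on $q$.

Take $r=2BR$. As $P_s(R)=B\rho^2R^2$ and $\delta_s\le\rho R$, we get $\delta_s^2+P_s(r)\le(1+2B^2)\rho^2R^2\le\rho^2r^2$. Next, $\sqrt s\,\mu\le\delta_s$ gives $\rho R\le\min\{\rho^2,\delta_s(1+\rho^{-2\theta})\}$. Considering the cases $\rho^2\le\delta_s$ and $\rho^2>\delta_s$, we find $\rho R\le2\sqrt{\delta_s}$. Hence $r(\rho+r)\le4B(1+2B)\sqrt{\delta_s}$, which is small for large $C_0$. So \eqref{radius} holds, and Theorem \ref{thm-upper}(i) applies.

(ii) Let $r=\eta R_q$, where $\eta\le1/2$ will depend only on $q$, and take $B_q\ge1/\eta$. Since $\rho\ge R_q\ge B_qR_*$, we have $R_*=\delta_s/\rho$ and $Q\ge(B_q-1)\delta_s/\rho$. It follows that $(\Delta/\rho^2)^\theta\ge B_q-1$, so $\rho^2\le c_2\Delta$ for large $B_q$. It also follows that $R_q\le2\min\{\rho,Q\}$. With \eqref{rhoq}, this verifies \eqref{range}.

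Work on the events of Theorem \ref{thm-lower} and Lemma \ref{lem-sparse}. If some global minimizer has error at most $\epsilon_0r$, then \eqref{necessary} reads
\begin{equation}\label{squeeze}
c\,\mu^{2-q}\Delta^{q/2}\le\lambda\le C\rho^2\big(r/\sqrt s\big)^{2-q}.
\end{equation}
By \eqref{Q}, this forces $r\ge cQ$. But $r\le2\eta Q$, which is a contradiction for small $\eta$.

(iii) Use (ii) if $R_q\ge B_qR_*$, and Lemma \ref{lem-fano} otherwise.
\end{proof}

\begin{corollary}\label{cor}
Under \eqref{assume} and for $0<q\le1$, we have $\rho_q\le\sup_\rho R_q(\rho)\le C_q\rho_q$, whereas $\sup_\rho R_*(\rho)=\sqrt{\delta_s}$. Moreover, let $\xs$ have its first $s$ entries equal to $\rho/\sqrt s$ and the others zero, with $\sqrt{\delta_s}\le\rho\le c\rho_q$. Then w.h.p.\ every global $\ell_q$ minimizer, for every $\lambda>0$ and $\alpha\in[1,\infty]$, has error at least $\epsilon_0\rho$.
\end{corollary}

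\begin{proof}
By \eqref{Q} and \eqref{rhoq}, $R_q(\rho_q)=\rho_q$ and $R_q(\rho)\le\sqrt{\delta_s}+\rho_q$. Since $(2-q)/(8-2q)<1/4$, inequality \eqref{ell} gives $\sqrt{\delta_s}\le C_q\rho_q$. For the last claim, \eqref{range} holds with $r=\rho$. An error of at most $\epsilon_0\rho$ would give \eqref{squeeze}, and hence $Q\le C\rho$. By \eqref{Q}, this fails when $\rho/\rho_q$ is small.
\end{proof}

\begin{remark}
Under \eqref{assume}, the errors of the best-tuned estimators, maximized over $\rho$, have the following orders. For general noise, multiply them by $\sqrt\sigma$.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|ccc}
 & \text{minimax} & \ell_{1/2} & \ell_1\\ \hline
p\ge n^2 & (s\log p/n)^{1/4} & (s\log p/n)^{3/14} & (s\log p/n)^{1/6}\\
p\le n & (s\log(ep/s)/n)^{1/4} & (s^{6/7}p^{1/7}/n)^{1/4} & (s^{2/3}p^{1/3}/n)^{1/4}
\end{array}
\]
For example, fix $s\ge2$, and let $p=n^2$ and $\rho=n^{-0.23}$. For the flat signal of Corollary \ref{cor}, the relative error is w.h.p.\ at least $\epsilon_0$ along the whole path of global $\ell_{1/2}$ minimizers. With the capped penalty below, it is $O(n^{-0.04}\sqrt{\log n})$.
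\end{remark}

\subsection{Optimal Penalties}

The two inequalities in \eqref{necessary} bound $\phi$ from below at one point and from above at another. For weak signals these points are far apart, and a minimax penalty must hardly grow between them.

\begin{theorem}\label{thm-plateau}(Optimal penalties)
Assume \eqref{assume}, let $B\ge1$, and consider penalties $\phi\in\Phi$.
\begin{enumerate}
\item If $\phi(\mu_s/(1+\rho))\ge C_1\mu_s^2$ and $\sup\phi\le B\mu_s^2$, then for every $\xs\in\Sigma(s,\rho)$, w.h.p.\ all global minimizers have error at most $C_B\min\{\sqrt{\delta_s},\delta_s/\rho\}$.
\item Let $p\ge n^2$ and $\delta_s\le\rho^2\le1$. If
\[
4C_1\mu^2\le\phi(t)\le B\mu^2\qquad\text{for all }t\in[\mu,\mu/\rho],
\]
then for every $\xs\in\Sigma(s,\rho)$, w.h.p.\ all global minimizers have error at most $C_BR_*(\rho)$.
\item Let $p\ge n^2$ and $B\delta_s/\epsilon_0\le\rho^2\le c_2$. There is $\xs\in\Sigma(s,\rho)$ for which the following holds w.h.p. Every $\phi$ that admits, for some $\alpha\in[1,\infty]$, a $2n$-sparse global minimizer with error at most $BR_*(\rho)$ satisfies
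\[
c\mu^2\le\phi(t)\le C_B\mu^2\qquad\text{for all }t\in[\mu,\mu/\rho].
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For $k\ge s$, inequality \eqref{concave} gives $\phi(\mu_k/(1+\rho))\ge C_1\mu_k\mu_s\ge C_1\mu_k^2$. Thus the first hypothesis implies \eqref{suff}. Since $P_s\le B\delta_s^2$, Theorem \ref{thm-upper}(i) applies with $r$ defined by $r^2(\rho+r)^2=(1+B)\delta_s^2$.

In (ii) and (iii), we have $\Delta=1$, $\mu\le\mu_s\le\sqrt2\mu$ and $R_*=\delta_s/\rho$.

(ii) Here $\phi(\mu_s/(1+\rho))\ge\phi(\mu)/2\ge C_1\mu_s^2$, so \eqref{suff} holds as in (i). For $r=2B\delta_s/\rho$, inequality \eqref{concave} gives $P_s(r)\le2B^2\delta_s^2$. Also $2B\delta_s\le r(\rho+r)\le2B(1+2B)\delta_s$. Hence \eqref{radius} holds, and Theorem \ref{thm-upper}(i) applies.

(iii) Take $r=B\delta_s/(\epsilon_0\rho)\le\rho$. By \eqref{assume}, $r^2\le B\delta_s/\epsilon_0\le1/L$ when $C_0$ is large. So \eqref{range} holds. Now use \eqref{necessary}, the monotonicity of $\phi$ and $r/\sqrt s\ge\mu/\rho$.
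\end{proof}

\begin{remark}
Part (i) covers the $\ell_0$ penalty $C_1\mu_s^2\mathbf 1\{t>0\}$ for all $\rho$. For all $\rho\le1$, it also covers the single capped penalty
\[
\phi(t)=2C_1\min\{\mu_s^{3/2}t^{1/2},\ \mu_s^2\}.
\]
So truncating the penalty of \cite{FYXL} removes the polynomial loss, without knowledge of the norm of the weak signal.
\end{remark}

\section{Conclusions}\label{sec-con}

For Gaussian sampling and noise, and under \eqref{assume}, we have found the order of the error of the best-tuned global $\ell_q$-regularized Huber estimator at every signal strength. For weak signals, a regularization parameter that prevents overfitting also erases entries that could have been estimated. When $p\ge n^2$, this replaces the minimax exponent $1/4$ by $(2-q)/(8-2q)$, which equals $3/14$ for the estimator of \cite{FYXL}. Capping the penalty restores the exponent $1/4$.

Several problems remain open. First, the factor $L^4$ in \eqref{assume} serves only to keep the error below the level $\sqrt{\Delta/L}$ in \eqref{range}, and we do not know the exact rate for $sL\lesssim m\lesssim sL^4$. Second, we have not treated $\alpha<\sigma$, which includes the least absolute deviation limit. Finally, Remark \ref{rem-local} shows that a local minimizer can be much more accurate than every global one. It would be useful to know which of the two behaviors the majorization-minimization algorithm of \cite{FYXL} follows from a data-driven start.

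\section*{Appendix}
\appendix

\section{Proof of Lemma \ref{lem-gain}}\label{app-gain}

We use Bernstein's inequality and nets as in \cite{V}, and symmetrization and contraction as in \cite{LT}. Step 2 splits the noise at the level used in adaptive Huber estimation \cite{SZF,HLN}, although here the split occurs only in the analysis. Step 3 is a version of the stability estimate of \cite{EM}. Rounding $k$ up changes $\delta_k$ by a factor of at most $\sqrt2$, so in Steps 1--4 we may take $k$ to be an integer.

\textit{Step 1)}. We record some deterministic facts. Let $U_k$ be the set of $k$-sparse vectors of norm at most one. Splitting $\bw$ into blocks of $k$ entries in order of decreasing modulus shows that $\bw\in2d\operatorname{conv}U_k$, as in \cite{PV}. For a Hermitian matrix $\bM$, put $\|\bM\|_{(k)}=\sup_{\bu,\bv\in U_k}|\bu^\He\bM\bv|$. Take $1/4$-nets of the unit spheres of all coordinate subspaces of dimension $\min\{2k,p\}$. Their union $\mathcal N_k$ satisfies
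\begin{equation}\label{net}
\|\bM\|_{(k)}\le2\max_{\bu\in\mathcal N_k}|\bu^\He\bM\bu|,\qquad\log|\mathcal N_k|\le Cn\delta_k^2.
\end{equation}
Let $\bX=\bx\bx^\He-\xs(\xs)^\He$, so that $u_i=u_i(\bx)=\ba_i^\He\bX\ba_i$. Since $\xs\in\rho U_k$,
\begin{equation}\label{trace}
|\tr(\bM\bX)|=|2\Rea(\bw^\He\bM\xs)+\bw^\He\bM\bw|\le4D\|\bM\|_{(k)}.
\end{equation}
Alignment gives $d^2=\|\bx\|^2+\rho^2-2|\langle\bx,\xs\rangle|$, and therefore
\begin{equation}\label{frob}
\|\bX\|_F^2\ge\tfrac12(\|\bx\|^2+\rho^2)^2-2|\langle\bx,\xs\rangle|^2\ge\tfrac12d^2\max\{d^2,\rho^2\}\ge D^2/8.
\end{equation}

\textit{Step 2)}. We control the noise. Put $I_0=\{i:|\eps_i|\le1/2\}$ and $I_k=\{i:|\eps_i|>1/\delta_k\}$. By Chebyshev's inequality, w.h.p.
\begin{equation}\label{moments}
|I_0|\ge n/3,\qquad\frac1n\sum_i(\eps_i^2+|\eps_i|^5)\le C,\qquad\frac1n\sum_i\eps_i^2|\ip{\xs}|^2\le C\rho^2.
\end{equation}
Condition on values $|\eps_i|$ that satisfy the first two bounds. Then $|I_k|\le Cn\delta_k^2$. For a unit vector $\bu$, Bernstein's inequality shows that, with probability at least $1-4e^{-t}$,
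\[
\sum_{i\in I_k}|\ip{\bu}|^2\le C(|I_k|+t),\qquad\Big|\sum_{i\notin I_k}\eps_i|\ip{\bu}|^2\Big|\le C\big(\sqrt{nt}+t/\delta_k\big).
\]
Take $t$ to be a large multiple of $n\delta_k^2$, and apply Lemma \ref{lem-levy} and \eqref{net}. This gives
\begin{equation}\label{matrices}
\Big\|\frac1n\sum_{i\in I_k}\ba_i\ba_i^\He\Big\|_{(k)}\le C\delta_k^2,\qquad\sup_\alpha\Big\|\frac1n\sum_{i\notin I_k}h_\alpha'(\eps_i)\ba_i\ba_i^\He\Big\|_{(k)}\le C\delta_k,
\end{equation}
except with probability $Ce^{-2n\delta_k^2}\le C/p^2$. Hence w.h.p.\ \eqref{matrices} holds for all $k$.

\textit{Step 3)}. We show that w.h.p., whenever $\delta_k\le c_0$,
\begin{equation}\label{stable}
\frac1{|I_0|}\sum_{i\in I_0}|u_i|\ge cD.
\end{equation}
It suffices to treat the largest such $k$, and $d>0$. The matrix $\bX$ has rank at most two. So $u_i/D$ is distributed as $\nu_1|g_1|^2+\nu_2|g_2|^2$ with independent standard Gaussians $g_1,g_2$, and $\nu_1^2+\nu_2^2\ge1/8$ by \eqref{frob}. Monotonicity under scaling and compactness of the circle give $\EE\min\{|u_i|/D,1\}\ge c$.

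Let $Z$ be the supremum, over the admissible $\bx$, of the absolute deviation of $|I_0|^{-1}\sum_{I_0}\min\{|u_i|/D,1\}$ from its mean. Let $\xi_i$ be independent random signs. Symmetrization, contraction and \eqref{trace} give
\[
\EE Z\le C\,\EE\Big\|\frac1{|I_0|}\sum_{i\in I_0}\xi_i\ba_i\ba_i^\He\Big\|_{(k)}\le C(\delta_k+\delta_k^2),
\]
where the last step integrates Bernstein's inequality after a union bound over $\mathcal N_k$. Changing one $\ba_i$ changes $Z$ by at most $3/n$. For small $c_0$, the bounded differences inequality thus gives $Z\le c/2$ w.h.p. This proves \eqref{stable}.

\textit{Step 4)}. We sum the terms $G_i=h_\alpha(\eps_i)-h_\alpha(\eps_i-u_i)$. By convexity, $G_i\le h_\alpha'(\eps_i)u_i$ for all $i$. For $i\in I_0$ and $\alpha\ge1$, the function $u\mapsto h_\alpha(\eps_i-u)$ is convex and has second derivative one on $(-1/2,1/2)$. For these indices we therefore have $G_i\le h_\alpha'(\eps_i)u_i-h_{1/2}(u_i)$. If $\delta_k\le c_0\le1$, then $I_0$ and $I_k$ are disjoint. Using \eqref{trace}, \eqref{matrices}, \eqref{stable}, Jensen's inequality and $h_{1/2}(y)\ge\frac14\min\{y,y^2\}$ for $y\ge0$, we get
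\[
\frac1n\sum_{i\notin I_k}G_i\le C\delta_kD-c\min\{D,D^2\}\mathbf 1\{\delta_k\le c_0\}.
\]
For $i\in I_k$, put $y_i=|\ip{\bw}|$. Since also $G_i\le\eps_i^2$, and $\min\{a,b\}\le a^{3/4}b^{1/4}$ for $a,b\ge0$,
\[
G_i\le2|\eps_i||\ip{\xs}|y_i+\min\{|\eps_i|y_i^2,\eps_i^2\}\le2|\eps_i||\ip{\xs}|y_i+|\eps_i|^{5/4}y_i^{3/2}.
\]
By \eqref{matrices}, $\frac1n\sum_{I_k}y_i^2\le C\delta_k^2d^2$. H\"older's inequality and \eqref{moments} then bound $\frac1n\sum_{I_k}G_i$ by $C\rho\delta_kd+C(\delta_kd)^{3/2}$. Altogether,
\begin{equation}\label{master}
G(\bx)\le C\delta_kD+C(\delta_kd)^{3/2}-c\min\{D,D^2\}\mathbf 1\{\delta_k\le c_0\}.
\end{equation}
After adjusting the constants, this holds for real $k$ as well, and it contains \eqref{g1}.

\textit{Step 5)}. We deduce the other two bounds. Note that $(\delta_kd)^{3/2}\le\delta_kd^2+\delta_k^3\le\delta_kD+\delta_k^3$. After decreasing $c_0$, we have $C\delta_kD\le\frac c2\min\{D,D^2\}+C'\delta_k^2$ for $\delta_k\le c_0$. So \eqref{master} implies \eqref{g2}.

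We always have $G(\bx)\le f(\xs)\le C$. Together with \eqref{g2}, this gives $G(\bx)\le C\delta_k^2$ for every $k$. To prove \eqref{g3}, it remains to show that $G(\bx)\le C\delta_kd(\rho+\bar\delta_k^{1/2})$ when $d\le r_k$. If $\delta_k\le1$, then $d\le\sqrt{\delta_k}\le1$, and this follows from \eqref{g1}. If $\delta_k>1$ and $\delta_kd\le1$, then $d\le1$, and it again follows from \eqref{g1}. If $\delta_k>1$ and $\delta_kd>1$, it follows from $G(\bx)\le C$. \qed

\section{Proof of Lemma \ref{lem-fano}}\label{app-fano}

We use the following consequence of \cite[Lemma 4.10]{M}. For integers $1\le k\le N/4$, there is a set $\Omega\subset\{0,1\}^N$ of vectors with $k$ ones, with pairwise Hamming distances at least $k/2$, such that $\log|\Omega|\ge ck\log(N/k)$. Take $N=p-1$ and $k=s-1$, so that $\log|\Omega|\ge cs\log(ep/s)$. Let $r=\eta R_*(\rho)$ with $\eta\le1$, and define
\[
\bx_{\bv}=\Big(\sqrt{\rho^2-r^2},\ \frac{r}{\sqrt{s-1}}\bv^\top\Big)^\top\in\Sigma(s,\rho),\qquad\bv\in\Omega.
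\]
These vectors have nonnegative entries. Hence $\dist(\bx_{\bv},\bx_{\bv'})=\|\bx_{\bv}-\bx_{\bv'}\|$, which lies in $[r/\sqrt2,\sqrt2r]$ for $\bv\ne\bv'$. The Kullback--Leibler divergence between the corresponding laws of the data is
\[
\frac n2\,\EE\big(|\langle\ba_1,\bx_{\bv}\rangle|^2-|\langle\ba_1,\bx_{\bv'}\rangle|^2\big)^2\le Cn\rho^2r^2\le C\eta^2s\log(ep/s).
\]
For small $\eta$, this is at most $\frac14\log|\Omega|$. For large $C_0$, we also have $\log2\le\frac14\log|\Omega|$. By Fano's inequality, for some $\bv$ the error is at least $r/(2\sqrt2)$ with probability at least $1/2$. \qed

\end{document}
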